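# THE SMOOTHED AND AVERAGE COMPLEXITY OF THE SEQUENTIAL DUAL SIMPLEX ALGORITHM

Claude

*Autonomous unpublished manuscript*

We extend Akgül's sequential dual simplex algorithm to transportation problems on a complete bipartite graph with $N$ nodes and arbitrary supplies and demands. If costs in $[0,1]$ are perturbed by independent Gaussians of standard deviation $\sigma$, the expected number of pivots is $O(N(\sqrt{\log N}/\sigma+\log N))$, and each pivot takes $O(N)$ time. For $N^{-0.99}\le\sigma\le 1/(30\sqrt{\ln N})$ the pivot bound is tight for this algorithm, already on assignment problems. On $n\times n$ assignment problems whose costs are drawn independently from a log-concave density, the average number of pivots is at most $n\ln n$. For exponential costs it is $\frac38 n\ln n+O(n\log\log n)$.

transportation problem * linear assignment problem * dual simplex * smoothed analysis * average-case analysis

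Balinski [5,6], Goldfarb [12] and Akgül [1] showed that dual simplex and signature methods solve the $n\times n$ assignment problem in $O(n^2)$ pivots. Akgül's algorithm brings in the sinks one at a time and reoptimizes after each. Two questions remained. The first is how many pivots are typically needed. Balinski [6] argued that his algorithm averages at most $n\log n$, but we know of no proof of such a bound for any of these methods. The second is whether similar efficiency is possible for general supplies and demands, to which the trees of [1,6] do not seem to carry over.

Spielman and Teng [18] introduced smoothed analysis to study questions of the first kind. When all constraint data of a linear program are perturbed, Bach and Huiberts [3] obtain a pivot bound that grows with the power $11/4$ of the dimension. For network flows with independent costs of bounded density, Brunsch et al. [7] bound the iterations of the successive shortest path algorithm, and Cornelissen and Manthey [8] give a lower bound for the network simplex method. The bound of [7] is proportional to the number of edges, so it is at least quadratic on dense graphs.

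Here we show that, under Gaussian perturbation of the costs, the smoothed number of pivots is nearly linear in the number of *nodes*, for all supplies and demands on a complete bipartite graph (Theorem 1). We give a matching lower bound over a wide range of $\sigma$ (Theorem 2). For random assignment problems with increasing hazard rate we prove Balinski's estimate for the sequential algorithm (Theorem 3), and for exponential costs we find the leading term (Theorem 4). For square problems and $1/\sigma$ polylogarithmic in $N$, the expected running time is within a polylogarithmic factor of the input size (Theorem 5).

## 1. Preliminaries

Let $U$ be a set of $n$ sources with supplies $a_u>0$, and let $V=\{v_1,\dots,v_m\}$ be a set of sinks with demands $b_v>0$, where $\sum b_v\le\sum a_u$. Put $N=m+n$. Every pair $(u,v)\in U\times V$ is an edge from its tail $u$ to its head $v$, with cost $w_{uv}$. The transportation problem (TP) asks for a cheapest flow that meets all demands and exceeds no supply. The assignment problem (AP) is the case in which all supplies and demands equal 1.

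As in [1], we add a root $r$ and artificial edges $(u,r)$ of cost 0, which carry the unused supply. For $0<\lambda\le b_{v_k}$, let $\mathrm{TP}(k,\lambda)$ be the problem on $U+\{r,v_1,\dots,v_k\}$ in which the demand of $v_k$ is replaced by $\lambda$.

A spanning tree $T$ determines a flow. It also determines a dual vector $y$, with $y_r=0$, for which the reduced costs
$$\bar w_{uv}=w_{uv}+y_u-y_v$$
vanish on $T$. The tree is *dual feasible* if $\bar w\ge0$; in that case $y_u\ge 0$ for all $u\in U$. We write $\delta^-(Y)$ for the set of edges with head in $Y$ and tail outside $Y$.

We assume that the costs are *generic*: no cycle has alternating cost sum zero. This holds almost surely in all our models. It implies that the co-tree edges of a dual feasible tree have positive reduced cost.

A tree edge is *reverse* if it points toward $r$, and *forward* otherwise. A tree is *strongly feasible* [9] if its flow is nonnegative and is positive on all forward edges.

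**Lemma 1.** *$\mathrm{TP}(k,\lambda)$ has at most one tree that is both dual feasible and strongly feasible.*

**Proof.** Give every node other than $r$ a small extra supply, to be absorbed by $r$. Every strongly feasible tree then has positive flow on all its edges. If it is also dual feasible, it is an optimal basis that is primal and dual nondegenerate, so it is the only optimal basis. □

We denote this tree by $T(k,\lambda)$; the algorithm will show that it exists. For AP we write $T_k=T(k,1)$. By integrality, the strongly feasible trees for $k$ unit sinks have the following shape. There are $k$ *matched* sources, each with exactly one child. The other $n-k$ sources are *free*, and are leaves attached to $r$.

## 2. The algorithm

We start with the star of artificial edges and run *stages* $k=1,\dots,m$. In stage $k$ let $v=v_k$, and let $P$ be the path from $r$ to $v$ in the current tree. Raising the demand $\lambda$ of $v$ increases the flow on the forward edges of $P$ and decreases it on the reverse edges. A reverse edge of $P$ with zero flow is *blocking*.

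**Algorithm S** (stage $k$).

> attach $v$ by the edge $(u,v)$ minimizing $w_{uv}+y_u$; set $\lambda\leftarrow0$
>
> **while** $\lambda<b_v$ **do**
>
> > **if** no edge is blocking **then** raise $\lambda$ until $\lambda=b_v$ or an edge becomes blocking
> >
> > **else** (*pivot*) let $f$ be the blocking edge nearest to $v$, and let $Y$ be the component of $T-f$ containing $v$; choose $e\in\delta^-(Y)$ of least reduced cost $\varepsilon$; add $\varepsilon$ to $y$ on $Y$; set $T\leftarrow T+e-f$
>
> **end** {**while**}

At the full demand $b_v$ the edge $f$ would carry the flow $\lambda-b_v<0$, so each pivot is an ordinary dual simplex pivot. This is the classical parametric rule, with a particular choice among blocking edges.

A *round* is a maximal sequence of pivots with the same $k$ and $\lambda$. For AP, all pivots of a stage occur at $\lambda=0$. Each cuts the parent edge of the tail of the edge added last, and the stage ends when that tail is free. This is exactly Algorithm A2 of [1].

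Let $\Pi$ be the total number of pivots, and let $R$ be the difference between the largest and smallest non-artificial costs.

**Lemma 2.**

(i) *The algorithm is well defined and finite. Whenever it arrives at a value $\lambda>0$ in stage $k$, its tree is $T(k,\lambda)$.*

(ii) *Within a round the sets $Y$ increase strictly.*

(iii) *Summing over all pivots, $\sum|Y|\varepsilon\le NR$.*

**Proof.** While $\lambda<b_v$, some artificial edge $(u_0,r)$ has positive flow. Then $u_0\notin Y$, so $\delta^-(Y)$ is nonempty. Pivots preserve dual feasibility and do not change the flow.

We maintain the following invariant: every forward edge of zero flow lies on $P$, with no blocking edge between it and $v$. It holds when $v$ is attached. After an increase of $\lambda$ there is no forward edge of zero flow, so the tree is strongly feasible.

Consider a pivot with $f$ of tail $u$, and $e=(u',v')$. By the invariant, all forward edges of zero flow lie on the part of $P$ inside $Y$. Let $z$ be the last common node of the tree paths from $u$ to $v$ and from $u$ to $v'$. The edges that change between forward and reverse are those on the path from $u$ to $v'$.

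- Between $u$ and $z$, the edges of zero flow were forward. They become reverse and leave $P$.
- Between $z$ and $v'$, the edges of zero flow were reverse. They become forward and join $P$, as does $e$.

So the invariant persists, and no edge between $u'$ and $v$ is blocking. If the round continues, the next set $Y$ therefore contains the present one and $u'$. This proves (ii), and shows that rounds are finite. Rounds occur only at $\lambda=0$ and at the finitely many values where a decreasing edge flow of some tree reaches zero. This proves (i).

Dual values never decrease. After any pivot $y_{u_0}=0$, so every sink has value at most $\max w$. Each sink started with value at least $\min w$. A source starts at 0, and its value is always 0 or of the form $y_{v'}-w_{uv'}\le R$. Thus each node rises by at most $R$, which is (iii). □

The *record* of the $i$-th pivot of a round is $\rho=(k,\lambda,S_1,\dots,S_i)$, where $S_l$ is the tree just before the $l$-th pivot of that round. The record determines $f$ and $Y$. There are finitely many records, and we consider only those that occur for some generic costs. An edge is *exposed* in $\rho$ if it belongs to one of $S_1,\dots,S_i$.

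The next lemma says that earlier rounds leave no trace. All our upper bounds rest on it.

**Lemma 3.**

(i) *The record $\rho$ occurs for generic costs $w$ if and only if $S_1,\dots,S_i$ are all dual feasible for $w$.*

(ii) *No edge of $\delta^-(Y)$ is exposed. The number of exposed edges with head in $Y$ is between 1 and $2|Y|$.*

**Proof.** Necessity in (i) is clear. For sufficiency, first let $\lambda>0$. The tree $S_1$ is strongly feasible and has a blocking edge, and neither property depends on the costs. By Lemmas 1 and 2 the algorithm holds $S_1$ on arriving at $\lambda$, and it starts a round there. If $\lambda=0$, the same argument shows that $S_1-v$ is the final tree of the previous stage, and dual feasibility of $S_1$ identifies the attaching edge. Finally, the edge chosen in a pivot is the only edge of $\delta^-(Y)$ whose exchange for $f$ gives a dual feasible tree. So the round passes through $S_2,\dots,S_i$.

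The exposed edges are the edges of $S_i$ and the $i-1$ edges cut earlier in the round. By Lemma 2(ii), the latter have their tails in $Y$, and $i-1\le|Y|$. The only edge of $S_i$ that crosses the cut is $f$, whose tail is in $Y$. Exactly $|Y|-1\ge1$ edges of $S_i$ lie inside $Y$. This gives (ii). □

## 3. The smoothed number of pivots

Let $w_e=c_e+\sigma\xi_e$ for $e\in U\times V$, where the $c_e\in[0,1]$ are fixed and the $\xi_e$ are independent standard Gaussians.

**Theorem 1.** *For all $c$, all $\sigma>0$, all supplies and demands, and every fixed order of the sinks,*
$$\mathbb E\,\Pi=O\!\left(N\left(\frac{\sqrt{\log N}}{\sigma}+\log N\right)\right).$$

We show that a typical pivot has $|Y|\varepsilon$ of order at least $\sigma/\sqrt{\log N}$, and then apply Lemma 2(iii). Kelner and Spielman [15] and Bach et al. [2] also bound a path by showing that its steps are long. What matters here is that a step can be lengthened by moving only $O(|Y|)$ costs, however many edges cross the cut.

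**Proof.** Fix a record $\rho$. Let $A$ be the set of cost vectors for which it occurs, and let $\varepsilon(w)$ be the step length of its pivot. Let $X$ be the set of exposed edges with head in $Y$. For $\theta>0$ put $w'=w-\theta\mathbf 1_X$.

We can obtain $w'$ in two steps.

1. Subtract $\theta$ from all edges with head in $Y$. For every tree this lowers $y$ by $\theta$ on the sinks of $Y$ and changes no reduced cost.
2. Add $\theta$ back to the unexposed edges with head in $Y$. For each of $S_1,\dots,S_i$ this raises the reduced costs of those edges by $\theta$ and changes nothing else.

By Lemma 3, for almost every $w\in A$,
$$w'\in A\quad\text{and}\quad\varepsilon(w')=\varepsilon(w)+\theta>\theta. \tag{1}$$

Let $M(w)=\max_e(-\xi_e)^+$, so that $M(w')\ge M(w)$. Put $s=|X|\theta/\sigma$. The density $p$ of the costs satisfies
$$\frac{p(w')}{p(w)}=\exp\Big(\frac\theta\sigma\sum_{e\in X}\xi_e-\frac{|X|\theta^2}{2\sigma^2}\Big)\ge e^{-sM(w)-s^2/2}.$$
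Translations preserve volume, so (1) gives
$$\mathbb E\big[\mathbf 1_A\mathbf 1_{\{\varepsilon>\theta\}}(M+1)\big]\ge\mathbb E\big[\mathbf 1_A(M+1)e^{-sM-s^2/2}\big].$$

For every $M\ge0$,
$$\int_0^\infty(M+1)e^{-sM-s^2/2}\,ds\ \ge\ \int_0^\infty(M+s)e^{-sM-s^2/2}\,ds=1,$$
because the mean of $s$ under the weight $e^{-sM-s^2/2}$ is at most $\sqrt{2/\pi}<1$. Integrating over $\theta$ therefore yields
$$\mathbb E\big[\mathbf 1_A(M+1)|X|\varepsilon\big]\ge\sigma\Pr(A).$$

Now sum over all records. Using $|X|\le2|Y|$ and Lemma 2(iii),
$$\sigma\,\mathbb E\,\Pi\le2N\,\mathbb E[(M+1)R]. \tag{2}$$
With $M^*=\max_e|\xi_e|$ we have $M\le M^*$, $R\le1+2\sigma M^*$ and $\mathbb E(M^*)^2=O(\log N)$. The theorem follows. □

**Theorem 2.** *Let $1/n\le\sigma\le1/(30\sqrt{\ln n})$. There are an $n\times n$ matrix $c$ with entries in $[0,1]$ and an order of the sinks such that, for AP,*
$$\mathbb E\,\Pi=\Omega\big(n\sqrt{\log(2n\sigma)}/\sigma\big).$$

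**Proof.** Let $h=\lfloor n/2\rfloor$. The sources are $u_1,\dots,u_{n-h},u'_1,\dots,u'_h$. The sinks, in order, are $v_1,\dots,v_{n-h},v'_1,\dots,v'_h$. For all $i$ and $l$ put
$$c(u_i,v_i)=c(u_i,v'_l)=0,\qquad c(u'_l,v'_l)=\frac14+\frac l{4h},$$
and let all other entries be 1. Let $B$ be the event that $|\sigma\xi_e|>1/10$ for some $e$. Then $\Pr(B)\le2n^2e^{-1/(200\sigma^2)}\le2n^{-5/2}$.

Put $D_{il}=w(u'_l,v'_l)-w(u_i,v'_l)$. For $1\le t\le h$ consider the tree consisting of

- all edges $(u_i,v_i)$ and $(u'_l,r)$;
- the edges $(u'_l,v'_l)$ for $l\le t$;
- for each $i$, the edge $(u_i,v'_l)$ for the index $l\le t$ that maximizes $D_{il}$.

It is strongly feasible. Outside $B$ its dual vector has $y(u_i)=\max_{l\le t}D_{il}\in(0,0.7]$, all sinks have value at most $0.8$, and all edges of mean cost 1 cost at least $0.9$. So it is dual feasible, and it is the tree held after the stage of $v'_t$.

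All its edges at $v'_t$ entered in that stage, and all but one entered by a pivot. Hence, outside $B$, $\Pi$ is at least the number of pairs $(i,t)$ with $D_{it}=\max_{l\le t}D_{il}$.

We are now counting running maxima of a sequence with a linear trend, as studied in [4]. For fixed $i$ we have $D_{il}=\frac14+\sqrt2\,\sigma(g_l+l\mu)$, where the $g_l$ are independent standard Gaussians and $\mu=1/(4\sqrt2\,h\sigma)$. Let $Q$ be the Gaussian tail function, and choose $x>0$ with $Q(x)=\mu x/2$. Then $x=\Theta(\sqrt{\log(2n\sigma)})$.

The index $t$ gives a running maximum whenever $g_t\ge x$ and $g_{t-l}<x+l\mu$ for all $1\le l<t$. Since
$$\sum_{l\ge1}Q(x+l\mu)\le\frac1\mu\int_x^\infty Q(s)\,ds\le\frac{Q(x)}{\mu x}=\frac12,$$
this has probability at least $Q(x)/2=\mu x/4$. Thus $\mathbb E\,\Pi\ge h^2\mu x/4-n^2\Pr(B)$, as required. □

## 4. The average number of pivots

We now consider AP with $m\le n$ and independent costs. We assume that the costs of the edges into a sink $v$ have a common density, whose hazard rate $\eta_v$ is nondecreasing. (The hazard rate is the density divided by the tail probability.) Every log-concave density qualifies, including the uniform, exponential and Gaussian densities.

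Consider stage $k+1$. It starts from $T_k$, with $j=n-k$ free sources. Its *steps* are the attachment of the new sink, for which we let $Y$ consist of that sink, and the pivots. Each step *hits* the tail of the edge that it adds. If that source is free, the stage ends. Otherwise the source and its descendants in $T_k$ join $Y$. So the number of pivots equals the number of matched sources that are hit.

**Lemma 4.** *Condition on the record of a pivot and on the costs of its exposed edges. Then the costs of the edges $(u,v)\in\delta^-(Y)$ are independent, and each has its original law conditioned to exceed the current value of $y_v-y_u$.*

**Proof.** The exposed costs determine the dual vectors of $S_1,\dots,S_i$. By Lemma 3(i), the remaining conditions are separate lower bounds on the unexposed costs. For $(u,v)\in\delta^-(Y)$, the value $y_u$ has been constant during the round and $y_v$ has not decreased. So the last lower bound is the strongest. □

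For a matched source $u$, let $\alpha_u$ be the number of sources $u'$ that are proper ancestors of $u$ in $T_k$ and satisfy $y_{u'}\le y_u$ there.

**Lemma 5.** *Given $T_k$ and the costs of its edges, a matched source $u$ is hit in stage $k+1$ with probability at most $1/(j+1+\alpha_u)$.*

**Proof.** Let $W$ consist of $u$, the free sources, and the ancestors counted by $\alpha_u$. Consider a step that begins with $u\notin Y$. Then all of $W$ lies outside $Y$.

By Lemma 4, the conditional probability that this step hits a source $u'\notin Y$ is
$$\int\Pr(\varepsilon>s)\sum_{v\in Y\cap V}\eta_v(y_v-y_{u'}+s)\,ds.$$
For the attachment the same formula holds, with $y_v=0$ and $s$ ranging over the real line. The expression is nonincreasing in $y_{u'}$. So every member of $W$ is at least as likely to be hit as $u$.

Once a member of $W$ is hit, either the stage ends or $u$ joins $Y$. Hence the events "$u'$ is hit in a step that begins with $u\notin Y$", for $u'\in W$, are disjoint. Each has probability at least that of $u$ being hit, and $|W|=j+1+\alpha_u$. □

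**Theorem 3.** *For AP with $m\le n$ and independent costs as above,*
$$\mathbb E\,\Pi\le\sum_{k=0}^{m-1}\frac k{n-k+1}\le m\ln\frac n{n-m+1}.$$
*In particular $\mathbb E\,\Pi\le n\ln n$ when $m=n$.*

**Proof.** Apply Lemma 5 to the $k$ matched sources of each stage. □

A harmonic sum of this kind also underlies Karp's average-case algorithm [14]. Here an edge may enter the tree many times, and Lemma 3 lets us count all its entries.

## 5. Exponential costs

**Theorem 4.** *For the $n\times n$ AP with independent exponential costs of mean 1,*
$$\mathbb E\,\Pi=\tfrac38\,n\ln n+O(n\log\log n).$$

The constant is a product of two factors. Over the relevant stages, a source is hit on average at $3/4$ of the rate of a free source. And the harmonic sum of Theorem 3 is cut off at about $\sqrt n$ free sources, which halves it.

We first need the law of $T_k$. The exponential gaps below are closely related to those of Nair, Prabhakar and Sharma [17]. Passing to dual variables and evaluating a tree determinant is the method of Mordant [16]; see also [10, Section 5]. We derive the exact form that we use.

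Fix $1\le k<n$ and $j=n-k$. The parent of a sink $i$ in $T_k$ is a source. We draw an *arrow* from $i$ to the parent of that source, and *label* it with the dual value $q_i$ of the source. Arrows to $r$ have label 0.

Number the sinks so that $y_1>\dots>y_k$, and put $y_{k+1}=0$. For $q\ge0$ define
$$\nu(q)=\#\{i:y_i>q\},\qquad z(q)=\exp\Big(-\sum_i(y_i-q)^+\Big).$$
Put $z_i=z(y_i)$ and $\kappa=z(0)$. Thus $1=z_1>\dots>z_{k+1}=\kappa$, and $dz/dq=\nu z$. In this section, "given $y$" means given the dual values of the sinks.

Given $y$, define *independent arrows* as follows. Each sink $i$ draws $Z$ uniformly from $(0,z_i)$. If $Z\le\kappa$, its arrow points to $r$. Otherwise its label $q$ solves $z(q)=Z$, and its arrow points to a uniformly chosen sink $l$ with $y_l>q$, possibly $i$ itself.

The arrow of $i$ points to $r$ with probability $\kappa/z_i$. It points to $l$ with label $q$ with density $z(q)/z_i$, for $0<q<\min(y_i,y_l)$. So it points to $l$ with probability $C_{il}/z_i$, where
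$$C_{il}=g_{\max(i,l)},\qquad g_i=\sum_{t=i}^k\frac{z_t-z_{t+1}}t.$$
The ratio $g_i/z_i$ is the average over $(0,z_i)$ of a nondecreasing function, equal to $0$ below $\kappa$ and to $1/t$ on $(z_{t+1},z_t)$. Hence
$$C_{il}/z_i\le\gamma:=g_1\quad\text{for all }i,l. \tag{3}$$

**Lemma 6.**

(i) *Given $y$, the labelled arrows of $T_k$ are distributed as independent arrows conditioned to form no cycle. That event has probability $\kappa$.*

(ii) *The gaps $y_i-y_{i+1}$, $1\le i\le k$, are independent exponentials with rates $i(n+1-i)$. Equivalently, $z_2,\dots,z_{k+1}$ are distributed as the $k$ largest of $n$ independent uniform points in $(0,1)$.*

**Proof.** Fix a strongly feasible tree. It equals $T_k$ exactly when it is dual feasible. The costs of its non-artificial edges are related by a unimodular map to the dual values of the sinks and of the sources not adjacent to $r$.

A tree edge $(u,v)$ requires $y_v>y_u$ and contributes the density $e^{-(y_v-y_u)}$. A co-tree edge contributes the probability $e^{-(y_v-y_u)^+}$. The artificial edges require $y_u\ge0$. The joint density is therefore
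$$\prod_{u\in U}z(y_u)=\kappa^j\prod_iz(q_i).$$
Each acyclic system of arrows arises from $n!/j!$ trees. This proves the first assertion of (i). It also shows that $y$ has density proportional to $\kappa^j\Pr(\text{no cycle})\prod_{i\le k}z_i$.

Let $\Lambda=\operatorname{diag}(z_1,\dots,z_k)-C$. By the matrix-tree theorem, for every set $S$ of sinks,
$$\Pr(\text{no cycle inside }S)=\det\Lambda_S\Big/\prod_{i\in S}z_i, \tag{4}$$
where $\Lambda_S$ is the principal submatrix on $S$.

We have $\Lambda\mathbf 1=\kappa\mathbf 1$. For $2\le i\le k$ let $h_i=(1,\dots,1,1-i,0,\dots,0)$, with $i-1$ ones. We claim that $\Lambda h_i=z_ih_i$. In a coordinate $l\ge i$ this holds because row $l$ of $C$ is constant on the support of $h_i$. In a coordinate $l<i$ the left side is $\kappa+ig_i+\sum_{t>i}g_t=z_i$.

Hence $\det\Lambda=\kappa z_2\cdots z_k$, and $\Pr(\text{no cycle})=\kappa$. The density of $y$ is then proportional to
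$$\kappa^{j+1}\prod_{i\le k}z_i=\exp\Big(-\sum_ii(n+1-i)(y_i-y_{i+1})\Big).$$
Finally, $\ln(z_i/z_{i+1})=i(y_i-y_{i+1})$ is exponential with rate $n+1-i$. This is the usual representation of uniform order statistics. □

Put
$$\Gamma=\sum_{l=2}^k\frac{1/z_l-1}{l(l-1)},\qquad\Theta=\sum_{i=1}^k\frac\kappa{z_i}.$$
By Lemma 6(ii), $\mathbb E(z_i-z_{i+1})=1/(n+1)$ and $\mathbb E(\kappa/z_i)=(j+1)/(n+2-i)$. With $H_n$ the harmonic number, we obtain
$$\mathbb E\frac1{z_i}=\frac n{n+1-i},\quad\mathbb E\frac1\kappa=\frac nj,\quad\mathbb E\gamma\le\frac{H_n}n,\quad\mathbb E\Gamma\le\frac{2H_n}n,\quad\mathbb E\Theta\le(j+1)H_n. \tag{5}$$

The *walk* is the Markov chain that draws a fresh independent arrow at every step and stops at $r$. For a matched source $u$, let $\operatorname{size}(u)$ be the number of sources in the subtree of $T_k$ rooted at $u$.

**Lemma 7.**

(i) *Given $y$, the labelled arrows of any $d$ specified sinks in $T_k$ have density at most*
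$$K_d=(1+\Gamma)^d\Big(1+\frac d{k\kappa}\Big)$$
*with respect to the law of independent arrows.*

(ii) $\mathbb E\sum_u\operatorname{size}(u)\le n^2/j$.

**Proof.** Let $G=\Lambda^{-1}$, and let $D$ be the set of $d$ sinks. The density in (i) is at most $\Pr(\text{no cycle inside }D^c)/\kappa$. By (4) and Jacobi's identity, this equals $\det G_D\prod_{i\in D}z_i$.

Let $J$ be the all-ones matrix, and put
$$G'=\frac Jk+\sum_{l=2}^k\frac{h_lh_l^{\mathsf T}}{l(l-1)z_l}.$$
The eigenvectors found above show that $G'\succeq I$ and $G\preceq G'+J/(k\kappa)$. The entry $G'_{ii}$ is a convex combination of $1$, $1/z_i$ and the numbers $1/z_l$ for $l>i$, where $1/z_l$ has weight $1/(l(l-1))$. So $z_iG'_{ii}\le1+\Gamma$. The determinant formula for a rank-one update and Hadamard's inequality give
$$\det G_D\le\Big(1+\frac d{k\kappa}\Big)\det G'_D\le\Big(1+\frac d{k\kappa}\Big)\prod_{i\in D}G'_{ii}.$$
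This proves (i).

The sum in (ii) is the total number of arrows on the paths from the $k$ sinks to $r$. By Wilson's theorem [20], in a system of independent arrows conditioned to be acyclic, the path from $i$ is distributed as the loop erasure of the walk from $i$. That walk has expected length $\sum_lG_{il}z_l$. Summing over $i$ gives $\sum_lz_l/\kappa\le k/\kappa$. Now use (5). □

Let $\varphi(z)=z-z\ln z$ on $[0,1]$. It is increasing and concave, with $\varphi(0)=0$ and $\int_0^1\varphi=3/4$. Consequently
$$|\varphi(z)-\varphi(z')|\le(1+\ln n)\max(|z-z'|,1/n). \tag{6}$$
Let $F(q)$ be the number of sources with $y_u\le q$ in $T_k$, and put
$$\Delta=\sup_{q\ge0}\big|F(q)-n\varphi(1-\nu(q)/n)\big|.$$
For $k=0$ we have $\Delta=0$.

**Lemma 8.** *If $j\ge\sqrt n$, then $\mathbb E\Delta=O(n^{7/8})$.*

**Proof.** The number of labels exceeding $q$ is $n-F(q)$. For independent arrows, its mean given $y$ would be $\mu(q)=\sum_{i\le k}(1-z(q)/z_i)^+$.

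Let $\omega$ be the Kolmogorov distance between the $n$ points of Lemma 6(ii) and the uniform law, so that $\mathbb E\omega=O(n^{-1/2})$. The function $x\mapsto(1-z/x)^+$ is monotone, takes values in $[0,1]$, and has integral $1-\varphi(z)$ over $(0,1)$. Points below $\kappa$ contribute nothing when $z\ge\kappa$. Therefore
$$|n-\mu(q)-n\varphi(z(q))|\le n\omega+1,\qquad|1-\nu(q)/n-z(q)|\le\omega+1/n.$$
By (6), it remains to bound $\mathbb E\sup_q|n-F(q)-\mu(q)|$.

By Lemma 7(i), the law of any two arrows of $T_k$ is within total variation distance $\min(1,K_2-1)=O(\Gamma+1/(k\kappa))$ of the independent law. So for any $q$ that depends only on $y$, expanding the square and using (5) gives
$$\mathbb E\big(n-F(q)-\mu(q)\big)^2\le k+O\big(k^2\,\mathbb E[\Gamma+1/(k\kappa)]\big)=O(n^{3/2}).$$
Both $n-F$ and $\mu$ are nonincreasing, and $\mu$ is continuous. Choose $O(n^{1/8})$ points from $0$ to $y_1$ such that $\mu$ changes by at most $n^{7/8}$ between neighbours. The expected supremum is then at most $n^{7/8}+O(n^{1/8}\cdot n^{3/4})$. □

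**Proof of Theorem 4.** We may assume that $n$ is large. Put
$$L=\ln n,\quad j_0=\lceil L\sqrt n\,\rceil,\quad d=\lfloor\sqrt n/L^3\rfloor,\quad\zeta=L^{-3},\quad j_1=(d-1)\zeta/2.$$
We divide the stages according to the number $j$ of free sources.

*Stages with $j>j_0$.* Let the dual values in $Y$ rise continuously. The attachment is viewed as raising the new sink from the value 0. Write $s=|Y\cap V|$, so that $|Y\cap U|=s-1$. As a clock use the total rise $\tau$ of the sink values.

By Lemma 4 and the lack of memory of the exponential law, a source $u\notin Y$ is hit at rate $\#\{v\in Y\cap V:y_v>y_u\}/s$. Each free source is hit at rate 1. Thus, at any moment, the remaining duration of the stage is exponential with mean $1/j$. The expected number of hits is $\mathbb E\int\beta\,d\tau$, where
$$\beta=\frac1s\sum_{v\in Y\cap V}\#\{u\notin Y:y_u<y_v\}.$$

A hit on $u$ increases $s$ by at most $\operatorname{size}(u)$. By Lemmas 5 and 7(ii),
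$$\mathbb E\int s\,d\tau\le\frac1j+\frac1{j(j+1)}\cdot\frac{n^2}j\le\frac{2n^2}{j^3}. \tag{7}$$

Define the potential
$$\Psi=\sum_in\varphi(1-i/n)\,y_{(i)},$$
where $y_{(1)}\ge y_{(2)}\ge\cdots$ are the current values of the sinks present. It is continuous over the whole run, since new sinks enter at 0. Its derivative $d\Psi/d\tau$ is the average of $n\varphi(1-\operatorname{rank}(v)/n)$ over the sinks $v\in Y$.

Let $\nu$, $F$ and $\Delta$ refer to the tree at the start of the stage. Only nodes in $Y$ have moved. So, for almost every $\tau$, the rank of $v$ is within $s$ of $\nu(y_v)$, and $\#\{u\notin Y:y_u<y_v\}$ is within $s$ of $F(y_v)$. By (6),
$$|\beta-d\Psi/d\tau|\le\Delta+(2+L)s.$$

By Lemma 8 and (7), the expected number of hits in the stage differs from the expected increase of $\Psi$ by $O(n^{7/8}/j+Ln^2/j^3)$. These errors sum to $o(n)$ over $j>j_0$.

Put $\Phi_i=\sum_{l\le i}\varphi(1-l/n)$. Then $\Phi_i/i=\frac34+O((n+1-i)/n)$. By Lemma 6(ii), the expected value of $\Psi$ after these stages is
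$$\sum_{i=1}^{n-j_0}\frac{n\,\Phi_i}{i(n+1-i)}=\frac34\,n\ln\frac n{j_0}+O(n)=\frac38\,n\ln n+O(n\log\log n).$$
The numbers of hits and pivots differ by one per stage.

*Stages with $j_1\le j\le j_0$.* By Lemma 5 these contribute at most $\sum n/(j+1)=O(n\log\log n)$.

*Stages with $j<j_1$.* We claim that, for a uniformly chosen matched source $u$,
$$\Pr(\alpha_u<j_1)=O(1/L). \tag{8}$$
Given (8), Lemma 5 bounds the expected number of pivots in such a stage by $n/j_1+O(n/(jL))$. These bounds sum to $O(n)$, which proves the theorem.

By (5) and Markov's inequality, except with probability $O(1/L)$ the vector $y$ satisfies
$$\gamma\le L^2/n,\qquad\Gamma\le L^2/n,\qquad\frac1{k\kappa}\le\frac Lj,\qquad\Theta\le jL^2.$$
For such $y$ we have $K_1\le4L$ and $K_d\le4dL/j$.

Follow the arrows of $T_k$ from a uniformly chosen sink, whose parent is $u$. The first label is $y_u$, and the later labels are the dual values of the sources above $u$. Sum Lemma 7(i) over self-avoiding paths. This shows that an event concerning the first $t$ arrows has probability at most $K_t$ times its probability for the walk. If $\alpha_u<j_1$, one of three events occurs.

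(a) *The path reaches $r$ within $d$ arrows.* By (3), at each step the walk is at any given sink with probability at most $L^2/n$. This is also true at the start. So each step reaches $r$ with probability at most $\Theta L^2/n\le jL^4/n$. The event has probability at most $(4dL/j)\,djL^4/n\le4/L$.

(b) *The first label satisfies $z(y_u)<\zeta$.* This has probability at most $4L\,\mathbb E\big[k^{-1}\sum_i\zeta/z_i\big]=O(L^2\zeta)=O(1/L)$.

(c) *Neither (a) nor (b) occurs, and fewer than $j_1$ of the labels in positions $2,\dots,d$ are at most $y_u$.* Each step of the walk draws $Z\le\zeta$ with conditional probability at least $\zeta$. When (b) fails, such a step has label at most the first one. By Chernoff's bound the event has probability at most $K_d\,e^{-(d-1)\zeta/8}=o(1/L)$.

This proves (8). □

## 6. Implementation and time complexity

We count additions, subtractions and comparisons of real numbers at unit cost. The structure below combines Euler tours [19] with a two-dimensional table in the manner of Frederickson [11]. Xu and Ding [21] gave a randomized structure of this kind for the primal simplex method.

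**Theorem 5.** *Algorithm S can be implemented in $O(N(N+\Pi))$ time. Its expected time is therefore $O(N^2(\sqrt{\log N}/\sigma+\log N))$ under the hypotheses of Theorem 1, and $O(n^2\log n)$ under those of Theorem 3.*

**Proof.** Finding $P$, raising $\lambda$ and finding $f$ each take $O(N)$ time. There are at most $\Pi+m$ increases of $\lambda$. It remains to perform the ratio test.

Represent $T$ by an Euler tour that lists each node once and each edge twice. Separating $Y$ from its complement takes $O(1)$ splits and concatenations of sequences. So does joining the two parts by a new edge. Store each sequence in the leaves of a 2–3 tree, whose nodes we call *cells*. There are $O(N/2^t)$ cells of height $t$.

Every cell holds an offset. The dual value of a graph node is the sum of the offsets on the path from its leaf to the top. For each ordered pair $(A,B)$ of cells of equal height, store the minimum of $w_{uv}+y_u^A-y_v^B$ over sources $u$ below $A$ and sinks $v$ below $B$, together with a minimizing edge. Here $y^A$ counts only the offsets strictly below $A$. An entry can be computed in constant time from the entries and offsets of the children.

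A concatenation changes $O(1)$ cells of each height. So does a split: it leaves $O(1)$ pieces of each height, and joining these in order of increasing height touches each level $O(1)$ times. Before changing a cell, we push its offset down to its children. Afterwards we recompute the rows and columns of the changed cells, from the bottom up. This costs $\sum_tO(N/2^t)=O(N)$. Inserting or deleting a leaf has the same cost.

After $Y$ has been separated, consider the height of the lower of the two 2–3 trees. At that height one of them has a single cell. Scanning its entries with the cells of the other tree, and adding the offsets at or above that height, finds $e$ in $O(N)$ time. Raising $y$ on $Y$ changes one offset. Initialization takes $O(N^2)$ time, and attaching a sink takes $O(N)$. □

## 7. Conclusion and remarks

The quadratic pivot count of the sequential algorithm disappears under Gaussian perturbations that are not too small, and the same bound holds for general supplies and demands. The reason is Lemma 3. Every round starts from a tree determined by the current subproblem, so the analysis need not condition on earlier rounds.

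The proof of Theorem 1 uses little about the Gaussian law. Suppose that the costs have a joint density $p$ with $p(w-\theta\mathbf 1_e)\ge e^{-K\theta}p(w)$ for all $w$, all edges $e$ and all $\theta>0$. Then (1) gives $\mathbb E\,\Pi\le2KN\,\mathbb ER$, with no assumption of independence.

The perturbation can also be supplied by the algorithm. Take any costs in $[0,1]$, total demand 1, $mn\ge2$ and $0<\epsilon\le1$. Add Gaussian noise with $\sigma=\epsilon/\sqrt{2\ln(mn)}$. The expected excess of the resulting flow over the true optimum is at most $\sigma\,\mathbb E\max_e(-\xi_e)\le\epsilon$, and the expected time is $O(N^2\log N/\epsilon)$. For square problems this matches, up to logarithms, the bound of the first-order method in [13].

We have assumed a complete bipartite graph throughout, and we claim no polynomial worst-case bound for general supplies. Theorem 1 does not cover the bounded-density model of [7]. Theorems 3 and 4 concern the sequential algorithm only. Whether Balinski's own pivot rule averages $O(n\log n)$ pivots is not settled here.
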